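# Exact Contiguous Districting in Polynomial Time on Regular Maps of Convex States with a Fixed Number of Districts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Validi, Buchanan, and Lykhovyd (2022) found experimentally that imposing contiguity does not make the Hess districting model harder, and they credited its moment-of-inertia objective. We prove a complexity-theoretic version of this finding for *regular* instances with a fixed number $k$ of districts. In a regular instance, the state is convex and not too elongated, and its $n$ parcels have bounded diameter, have area bounded below, and form a 2-connected graph. The populations are bounded positive integers that satisfy a mild coprimality condition, and the penalties are within $O(\sqrt n)$ of the moment-of-inertia penalties. We show that every optimal contiguous plan agrees with a power diagram outside a band only $O(1)$ parcels wide. Consequently, an exactly optimal contiguous plan can be found in time $n^{O(k)}$, even with zero population tolerance. Assumptions of this kind are needed. For two districts on a rectangular grid, contiguity turns a polynomial problem into an NP-hard one if the penalties may deviate by $n^{1/2+\varepsilon}$, or if arbitrary polynomially bounded populations are allowed.

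**Keywords:** political redistricting • contiguity • moment-of-inertia • variable fixing • power diagrams • planar graphs

## 1. Introduction

A congressional map in the United States is assembled from census units. Each district is expected to be connected and to hold an equal share of the population. The model of Hess et al. (1965) enforces the population requirement and minimizes moment of inertia, but it ignores connectivity. Contiguity was long regarded as a main obstacle to exact methods (Ricca et al. 2013).

Validi et al. (2022) challenged this view. Their code solved the same 21 tract-level instances with and without contiguity. They suggested that the objective is responsible, since it produces nearly contiguous plans by itself, and they left other objectives open.

Near-contiguity indicates that a good contiguous plan exists. It does not show that the best one is easy to find. An optimal district might send a long, thin arm into a neighboring district, and designing such an arm is a Steiner tree problem. We show that this can happen, and we identify a class of maps on which it cannot.

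The class consists of the *regular* instances of Definition 1. The state is convex and not too elongated, the parcels have comparable sizes and form a 2-connected graph, the populations are bounded and locally coprime, and the penalties are close to moment of inertia. Parcels need not be convex or arranged in any pattern. For a fixed number $k$ of districts, we prove the following.

1. On a large regular instance, every optimal contiguous plan lies within constant distance of the power diagram given by the transportation relaxation at its centers. A reduced-cost test therefore fixes all but $O(\sqrt n)$ parcels (Theorem 1).
2. Regular instances can be solved exactly in polynomial time, with no violation of contiguity or of the population bounds (Theorem 2).
3. The problem becomes NP-hard on a grid with $k=2$ if the assumption on the penalties is weakened by a factor $n^\varepsilon$, or if the arithmetic assumptions on the populations are dropped. Both hard families are polynomially solvable without contiguity (Theorem 3).

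Our starting point is the variable fixing rule in Section 5.3 of Validi et al. (2022). It charges a misplaced parcel for an entire path back to its center and compares the charge with the global optimality gap. In our setting, that comparison gives a band of width $O(n^{1/4})$, which is too wide for polynomial-time dynamic programming. We localize the comparison by replacing an optimal plan inside one disc at a time. The main difficulty is that contiguity and population balance are global constraints, and the replacement must preserve both exactly.

## 2. Background and Literature Review

### 2.1. Algorithms and Complexity for Districting

Optimal fractional assignments under squared distances are described by power diagrams (Aurenhammer et al. 1998). Brieden et al. (2017) and Cohen-Addad et al. (2018) use this fact for districting. The former repair disconnected districts in postprocessing. The latter suggest dynamic programming as a way to keep census blocks whole. Neither proves optimality for the contiguous problem. Raykov and Little (2026) show that some optimal two-cluster solution is connected in the Delaunay graph, in the absence of population bounds.

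Exact polynomial algorithms are known for graphs of bounded width; see Cohen-Addad et al. (2020) and the references there. Regular maps include square grids, whose treewidth is $\Theta(\sqrt n)$. Hettle et al. (2021) approximate the cut-edge objective on grids while guaranteeing contiguity. Jost et al. (2025) classify which constraints make edge-based districting hard. Hillebrand et al. (2026) prove inapproximability of connected clustering on grids with holes. We know of no earlier exact polynomial algorithm for the contiguous Hess problem on irregular maps of unbounded treewidth.

Two of our methods are borrowed. Lemma 3 minimizes the union of a solution and a family of paths, as in the cheap linkages of Adler et al. (2017). Section 5 follows a pattern from the regularity theory of minimal surfaces: compare on shrinking discs, and restore volumes elsewhere (see Maggi 2012).

### 2.2. Notation and Problem Definition

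The state $S\subset\mathbb R^2$ is tiled by $n$ parcels, each the closure of a connected open polygonal region. The contiguity graph $G=(V,E)$ joins parcels that share a border of positive length. We draw it in the plane with each edge inside its two parcels. Parcel $v$ has a population $p_v$ and a reference point $z_v$ in its convex hull, such as its centroid.

A *contiguous plan* with centers $c=(c_1,\dots,c_k)$ is a map $\pi:V\to[k]$ whose classes are connected and satisfy $\pi(c_j)=j$. Its vector of district populations is $q(\pi)$. The plan is *feasible* if $q(\pi)\in[L,U]^k$. The task is to choose centers and a feasible plan that minimize $\sum_v w_{v,c_{\pi(v)}}$. Put $R:=\sqrt n$.

**Definition 1** (Regular Instance). Let $\Delta\ge2$ be an integer. An instance is *$\Delta$-regular* if it satisfies the following conditions.

- **(A1)** The state is a convex polygon of diameter at most $\Delta R$. Each parcel has diameter at most $1$ and area at least $1/\Delta$.
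- **(A2)** The graph $G$ is 2-connected.
- **(A3)** Each $p_v$ lies in $\{1,\dots,\Delta\}$, and $L,U$ are integers with $p(V)/(2k)\le L\le p(V)/k\le U$.
- **(A4)** Call a point *divisible* if the disc of radius $\Delta$ about it lies in $S$ and the populations of the parcels meeting this disc have a common divisor greater than one. On every segment in $S$ of length at least $n^{1/4}$, divisible points make up at most half of the length.
- **(A5)** For all $u,v\in V$, we have $\big|w_{uv}-p_u\|z_u-z_v\|^2\big|\le\Delta R$.

The case $L=U$ is allowed. Condition (A4) holds for unit populations. It also holds with high probability after a one-person perturbation of any bounded populations (Proposition 1). For suitable $\Delta$, Condition (A5) covers the penalties $p_ud_{uv}^2$ whenever $d$ is within a constant additive error of Euclidean distance.

Throughout, $k\ge2$ and $\Delta$ are fixed. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on them, and never on the auxiliary parameters $a,h,H,A$ used below. We take $n$ to be large in terms of all these parameters.

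For $O\subseteq S$, let $V(O)$ be the set of parcels meeting $O$. We use three elementary facts.

- If $O$ is open and connected, then $V(O)$ is connected. Indeed, a generic path in $O$ avoids all parcel corners.
- The size of $V(O)$ is at least the area of $O$ and at most $\Delta$ times the area of the 1-neighborhood of $O$.
- Parcels $u,v$ are $O(1+\|z_u-z_v\|)$ edges apart. This follows by applying the first two facts to a neighborhood of a segment.

To *grow* disjoint connected sets means to extend them to a partition of $V$ by simultaneous breadth-first search. Each uncovered parcel joins the set of a covered parcel nearest to it in $G$, and the sets stay connected.

## 3. The Transportation Relaxation

### 3.1. Reduced Costs

For $c\in V^k$, with repetitions allowed, write $\zeta_j:=z_{c_j}$ and define

$$\varphi(c):=\min\Big\{\sum_{v,j}\|z_v-\zeta_j\|^2y_{vj}\ :\ \sum_jy_{vj}=p_v,\ \ L\le\sum_vy_{vj}\le U,\ \ y\ge0\Big\}.\tag{1}$$

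Let $\varphi^*:=\min_c\varphi(c)$. Problem (1) has an integral optimal solution $y$. Denote its district populations by $\bar q$. Given any optimal dual solution, let $\mu_j$ be the multiplier of the $j$th lower bound minus that of the $j$th upper bound. Define

$$f_j(x):=\frac{\|x-\zeta_j\|^2-\mu_j}{2\Delta R},\qquad g_j:=f_j-\min_lf_l,\qquad C_j:=\{x\in S:g_j(x)=0\}.$$

The cells $C_j$ form a power diagram. Each difference $f_i-f_j$ is affine and 1-Lipschitz, so each $g_j$ is 1-Lipschitz. By complementary slackness, $y_{vj}>0$ implies $z_v\in C_j$, and $\mu\cdot(q-\bar q)\ge0$ for all $q\in[L,U]^k$.

The *error* of parcel $v$ in plan $\pi$ is its scaled reduced cost $g_{\pi(v)}(z_v)$. The *energy* of $\pi$ on $Z\subseteq V$ is

$$\mathcal E_Z(\pi):=\sum_{v\in Z}p_v\,g_{\pi(v)}(z_v),$$

and $\mathcal E:=\mathcal E_V$. Substitution gives

$$\sum_vp_v\|z_v-\zeta_{\pi(v)}\|^2=\varphi(c)+2\Delta R\,\mathcal E(\pi)+\mu\cdot(q(\pi)-\bar q).\tag{2}$$

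Let $d(\pi,\pi')$ count the parcels on which two plans differ. Suppose that $\pi^*$ is optimal and that $\pi$ is a contiguous plan with the same centers. Then (2) and (A5) give

$$\mathcal E(\pi^*)\le\mathcal E(\pi)+d(\pi^*,\pi)\qquad\text{whenever }q(\pi)\in\{\bar q,\ q(\pi^*)\}.\tag{3}$$

### 3.2. Main Results

**Theorem 1.** *For every $k$ and $\Delta$, there are constants $\omega$ and $n_0$ with the following property. Every $\Delta$-regular instance with $n\ge n_0$ is feasible. Let $\pi^*$ be any optimal contiguous plan, and let $\mu$ be any optimal multipliers of (1) at its centers. If $\pi^*(v)=j$, then $g_j(z_v)\le\omega$, and $z_v$ is within distance $\omega$ of $C_j$.*

**Theorem 2.** *For fixed $k$ and $\Delta$, the contiguous Hess problem on $\Delta$-regular instances with rational data can be solved exactly in time $O(n^{3k})$ times a fixed polynomial in the input size.*

**Theorem 3.** *Let $k=2$ and $L=U$, and let the state be a $6:1$ rectangle divided into congruent squares. The contiguous problem is NP-hard in each of the following settings, while the problem without contiguity is polynomially solvable in both.*

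*(a) All populations are one, and $\big|w_{uv}-\|z_u-z_v\|^2\big|\le n^{1/2+\varepsilon}$, for any fixed $\varepsilon>0$.*

*(b) The penalties are exactly $p_u\|z_u-z_v\|^2$, and the populations are integers between $n^3$ and $n^3+n$.*

These are proved in Section 5, Section 6, and Appendix B, respectively. The instances in part (a) satisfy (A1)–(A4). Hence the exponent $1/2$ in (A5) cannot be increased unless P = NP.

### 3.3. Geometry of the Cells

**Lemma 1.** *There are constants $\varepsilon_0,\gamma>0$ such that $\varphi(c)\le\varphi^*+\varepsilon_0R^4$ implies the following. For every $j$, the disc of radius $\gamma R$ about $\zeta_j$ lies in $S$, and $(f_l-f_j)(\zeta_j)\ge\gamma R$ for all $l\ne j$.*

**Proof.** Every fractional district has population at least $n/(2k)$. For a small constant $\beta>0$, at most half of this amount lies within $2\beta R$ of any line. So a district contained in a closed half-plane has its centroid at least $\beta R$ from the bounding line.

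Consider a solution of (1), for any centers, of cost at most $\varphi^*+\varepsilon R^4$. Let $m_j$ be the centroid of district $j$. The cost of the district is its cost about $m_j$ plus its population times $\|\zeta_j-m_j\|^2$. Some reference point lies within distance $1$ of $m_j$. Moving the center there cannot reduce the total cost below $\varphi^*$, so

$$\|\zeta_j-m_j\|\le\sqrt{2k\varepsilon}\,R+1.\tag{4}$$

Suppose that $\|\zeta_i-\zeta_j\|\le\delta R$, where $\varepsilon_0\le\delta$. Pool these two districts of $y$ and divide them again along a vertical line, keeping their populations. The cost increases by $O(\delta R^4)$, and the new centroids are at least $2\beta R$ apart. This contradicts (4) if $\delta$ is a small enough constant. Fix such a $\delta$.

Now each $f_l-f_j$ has slope at least $\delta/\Delta$ and is nonnegative on district $j$ of $y$. Its value at $m_j$ is therefore at least $\beta\delta R/\Delta$. Also, $m_j$ is at least $\beta R$ from every supporting line of $S$. Set $\gamma:=\beta\delta/(2\Delta)$, and choose $\varepsilon_0$ so that (4) gives $\|\zeta_j-m_j\|\le\gamma R$. $\square$

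Call $(c,\mu)$ *well spread* if the conclusion of Lemma 1 holds. We assume this through the end of Section 4. Let $\ell_{ij}$ be the line $f_i=f_j$, and put $\theta:=2\gamma/\Delta\le1$. Then

$$|f_i(x)-f_j(x)|\ge\theta\operatorname{dist}(x,\ell_{ij}).\tag{5}$$

For $a\ge1$, define the open convex *core*

$$K_j(a):=\{x\in\operatorname{int}S: f_l(x)-f_j(x)>a\text{ for all }l\ne j\},\qquad K_j:=K_j(1).$$

The sets $V(K_j)$ are disjoint and connected, and $c_j\in V(K_j)$. For $v\in V(K_j)$, index $j$ is the unique minimizer of $f_l(z_v)$. A parcel meeting no $K_j$ is within $O(1)$ of some line $\ell_{ij}$.

For $H\ge1$, call $x\in S$ *$H$-singular* if three of the values $g_j(x)$ are at most $H$, or if two are at most $H$ and $x$ is within $H$ of $\partial S$.

**Lemma 2.**

*(a) Every $x\in S$ is within $O(g_j(x)+a)$ of $K_j(a)$.*

*(b) The $H$-singular points are covered by $O(1)$ discs of radius $O(H)$.*

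*(c) The pairs $\{i,j\}$ for which the segment $C_i\cap C_j$ has length at least $\gamma R/k^2$ form a connected graph on $[k]$.*

**Proof.** (a) The concave function $\min_{l\ne j}(f_l-f_j)$ is at least $-g_j(x)$ at $x$ and at least $\gamma R$ at $\zeta_j$. Move from $x$ toward $\zeta_j$ by the fraction $\min\{1,(g_j(x)+2a)/(\gamma R)\}$.

(b) Suppose that $g_i,g_j,g_l\le H$ at two points more than $4H\Delta/\gamma$ apart, and project the centers onto the line through these points. At each projection, $|f_i-f_j|\le H+\gamma R/2<\gamma R$. But $f_i-f_j$ is at most $-\gamma R$ at $\zeta_i$ and at least $\gamma R$ at $\zeta_j$. So $\zeta_i$ and $\zeta_j$ are on opposite sides of the line. This cannot hold for all three pairs. Each triple of indices therefore contributes a set of diameter $O(H)$.

Next, suppose that $g_i(x),g_j(x)\le H$ and that $x$ is within $H$ of $\partial S$. By (5), the projection of $x$ onto $\ell_{ij}$ is within $O(H)$ of both $x$ and $\partial S$. Signed distance to $\partial S$, taken positive inside, is concave. It is at least $\gamma R$ where $\ell_{ij}$ crosses the segment $\zeta_i\zeta_j$. Along $\ell_{ij}$, its absolute value is therefore at least $\gamma/\Delta$ times the distance to the nearer end of $\ell_{ij}\cap S$. Thus $x$ is within $O(H)$ of one of these two ends.

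(c) Split $[k]$ into two nonempty parts, with $i$ in one and $j$ in the other. Translate the segment $\zeta_i\zeta_j$ perpendicularly by at most $\gamma R$. Every translate runs from $C_i$ to $C_j$, so it meets a common border of two cells from different parts. There are at most $k^2$ such borders, and one of them has the required length. $\square$

## 4. Local Changes to a Contiguous Plan

Near a cell border, two districts may interleave in many thin strands. Cutting one strand can disconnect parcels far away. This section shows how to remove the interleaving locally and then move an exact number of people across the border.

### 4.1. Untangling Two Districts

**Lemma 3.** *In a graph drawn on the sphere, let $P_0,\dots,P_T$ be internally disjoint $s,t$-paths that occur in this order in a closed disc $D$ bounded by $P_0\cup P_T$. Suppose that $P_0\cup P_T$ has at most $m$ vertices and that $T\ge20m$. Let $X\ni s$ and $Y\ni t$ be disjoint connected vertex sets.*

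*Then there are disjoint connected sets $X',Y'$ that agree with $X,Y$ outside the interior of $D$, and an $s,t$-path in $D$ that meets $X'$ in an initial segment and $Y'$ in a final segment.*

**Proof.** Call the paths *columns*. Consider forests $F$ consisting of a red tree and a blue tree whose vertices outside the interior of $D$ are exactly those of $X$ and $Y$, respectively. Choose both $F$ and the inner columns $P_1,\dots,P_{T-1}$ to minimize the number of edges of $F\cup P_0\cup\dots\cup P_T$. Subject to this, minimize the number of edges of $F$. Then $F$ has no leaf in the interior of $D$.

**Claim 1.** *Between consecutive inner columns, $F$ consists of paths, called rungs, each joining an inner vertex of one column to an inner vertex of the other.*

Suppose that a path of $F$ runs through the open strip and has both ends on one column. Reroute the column along this path. The discarded segment has an edge outside $F$, because $F$ is acyclic. So the union shrinks, a contradiction.

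Each piece of $F$ in the open strip thus has at most one attachment on each column, where $s$ and $t$ count for both columns. Since the piece contains no leaf, it is a rung. ■

The components of $F\cap P_a$ are the *contacts* of $P_a$. Number them $0,1,2,\dots$ from $s$.

**Claim 2.** *The contacts of an inner column alternate in color.*

Otherwise, add to $F$ the column segment between two consecutive contacts of the same color. The resulting cycle misses $s$ or $t$, so it has an edge that lies on no column. Deleting that edge shrinks the union. ■

If some inner column has only two contacts, we are done. Suppose that each has at least four.

For $2\le a\le T-2$, call $P_a$ *plain* if its edge at $s$ is not in $F$ and none of its inner vertices has degree three or more in $F$. The forest $F\cap D$ has at most $m$ leaves. It therefore has at most $m$ vertices of degree three or more, and $s$ has degree at most $m$ in it. At most $2m$ of these columns fail to be plain, so six consecutive columns are plain. On a plain column, contact 0 is $\{s\}$, and contacts 1 and 2 each carry exactly two rungs.

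**Claim 3.** *On the middle two of these six columns, contacts 1 and 2 each have one rung on each side. One rung joins the two contacts numbered 1, and another joins the two numbered 2.*

The rungs cut each strip into discs whose interiors avoid $F$. The boundary of such a disc has at most two color changes. Otherwise, disjoint red and blue paths outside the disc would join alternating pairs of boundary points.

Between two plain columns, there must therefore be a first rung. If it joins contacts $\alpha,\beta\ge1$, then the disc above it has $\alpha+\beta$ color changes. Hence $\alpha=\beta=1$. On the middle four columns, contact 1 consequently has one rung on each side.

Between consecutive columns among these four, there must also be a second rung. It joins contacts $\alpha,\beta\ge2$, and the disc above it has $\alpha+\beta-2$ color changes. Hence $\alpha=\beta=2$, and the claim follows. ■

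Let $P_a,P_{a+1}$ be the middle two columns. For $e=1,2$, the two contacts numbered $e$ and the rung between them form a path from some $u_e\in P_a$ to some $u'_e\in P_{a+1}$. All vertices of this path have degree two in $F$. Delete the edges and inner vertices of both paths. Each tree splits into two pieces, one with leaf $u_e$ and one with leaf $u'_e$. By symmetry, assume that $s$ is in the piece of $u_2$.

Let $u_3$ be the first vertex of contact 3 on $P_a$, which is blue. The red path from $s$ to $u_2$ and the segment $P_a[s,u_2]$ form a cycle. The remaining edges at $u_1$ and $u_2$ leave $P_a$ on the same side. So the cycle separates the edge at $u_1$ from the segment of $P_a$ that continues from $u_2$ to $u_3$. The blue pieces meet the cycle only in the leaf $u_1$. Therefore $u_3$ belongs to the piece of $u'_1$.

Now delete the leaves $u_2$ and $u'_1$. Add $P_a[u_1,u_3]$ in blue and $P_{a+1}[s,u'_2]$ in red. This gives two disjoint trees with the same vertices outside the interior of $D$. We have added only column edges and removed two rungs, which contradicts minimality. $\square$

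### 4.2. Windows

Lemma 4 specifies a constant $\kappa\ge k$. Put $\Lambda:=40\Delta^2\kappa$. From now on, $h$ exceeds a sufficiently large constant, and

$$H:=10\Lambda h,\qquad\tau:=\theta h/4\ge2.$$

A *window* is a rectangle $W\subset S$ with orthonormal coordinates $(\xi,\eta)\in[-\Lambda h,\Lambda h]\times[-h,h]$. Its *middle* is

$$W^\circ:=\{|\xi|<(\Lambda-\kappa)h,\ |\eta|<h-5\}.$$

The window is *clean* for disjoint sets $X,Y$ if

$$V(W)\subseteq X\cup Y,\qquad V(W\cap\{\eta\ge h/2\})\subseteq X,\qquad V(W\cap\{\eta\le-h/2\})\subseteq Y.$$

**Lemma 4** (Clearing a Window). *Let $W$ be clean for disjoint connected sets $X,Y$. We can remove some parcels from these sets, and switch others between them, to obtain disjoint connected sets $X',Y'$ with the following properties.*

*(a) All removed or switched parcels lie in the interior of $W$, and no switched parcel meets the band $|\xi|<(\Lambda-\kappa)h$.*

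*(b) Some component $B$ of the removed parcels contains $V(W^\circ)$ and is adjacent to both $X'$ and $Y'$.*

**Proof.** The parcels meeting $(-\Lambda h+2,\Lambda h-2)\times(h-3,h-2)$ form a connected subset of $X$, which we call the upper bar. Its mirror image gives a lower bar in $Y$. Contract the bars to vertices $s$ and $t$.

Join the two rectangles by open vertical strips of width one, with $|\eta|<h-2$ and gaps of width three. The parcels meeting each strip contain an $s,t$-path with $O(h)$ vertices. These paths are internally disjoint. Take $m=O(h)$ large enough to bound the vertices of any two of them, and put $T=20m$. The first $T+1$ strips and the last $T+1$ strips each occupy length $O(h)$, independently of $\Lambda$. Choose $\kappa\ge k$ so that both groups are more than distance three from the band in (a).

When contracting a bar, use a spanning tree that includes spanning trees of its two portions alongside these groups. Every path and tree is drawn within distance one of its defining rectangle. Hence the paths occur from left to right in a disc whose parcels lie in the interior of $W$. The two groups bound subdiscs whose interior parcels avoid the band, and $V(W^\circ)$ lies strictly between these subdiscs.

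Apply Lemma 3 to each subdisc, obtaining paths $P$ and $P'$. Then remove every parcel strictly between $P$ and $P'$. Each of the two sets meets the cycle $P\cup P'$ in a path, so each stays connected. The removed component containing $V(W^\circ)$ includes all inner vertices of a central $s,t$-path. This proves (b). $\square$

Call a parcel *stray* if its error exceeds $\tau$. The location of a stray parcel means its reference point.

**Lemma 5.** *Let $\pi$ be a contiguous plan.*

*(a) The stray parcels in any region are covered by $O(\mathcal E_Z(\pi)/h^2)$ discs of radius $h$, where $Z$ consists of the parcels with reference points within distance $h$ of the region.*

*(b) Let $x\in\ell_{ij}\cap S$ satisfy $g_i(x)\le\Lambda h$. Suppose that $x$ is not $H$-singular and is more than $H$ from every stray parcel. Then the window centered at $x$ with long axis on $\ell_{ij}$ is clean for districts $i$ and $j$. It meets no center parcel, and $g_i,g_j=O(h)$ on it.*

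**Proof.** (a) From a stray parcel, follow a path in its district to the center, whose error is zero. Consecutive reference points are at most distance two apart. The first $\lfloor\tau/4\rfloor+1$ parcels are therefore within $\tau/2$ of the start and have errors above $\tau/2$. They contribute energy at least $\tau^2/8$. Apply this to a maximal set of stray parcels at mutual distances greater than $h$.

(b) Since $x$ is not singular, it is more than $H$ from $\partial S$, and $g_l(x)>H$ for $l\notin\{i,j\}$. Thus $W\subset S$. A parcel meeting $W$ would be stray in any district other than $i$ or $j$. By (5), a parcel meeting $W\cap\{|\eta|\ge h/2\}$ would be stray in the wrong one of these two. The remaining assertions follow from the Lipschitz property and Lemma 1. $\square$

Two windows of this kind that belong to different pairs $\{i,j\}$ have centers more than $9\Lambda h$ apart. Indeed, some $g_l$ exceeds $H$ at one center and is at most $\Lambda h$ at the other. So no parcel meets both windows.

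### 4.3. Exact Population Transfers

We use the $s,t$-numbering theorem (Even and Tarjan 1976). If $\{s,t\}$ is an edge of a 2-connected graph, then the vertices can be ordered from $s$ to $t$ so that every other vertex has both an earlier and a later neighbor.

**Lemma 6.** *For every $A\ge1$ there is a constant $A'$ such that the following holds for large $n$. Let $\pi$ be a contiguous plan with $\mathcal E(\pi)\le AR$. Let $\delta\in\mathbb Z^k$ have sum zero and $\|\delta\|_1\le AR$. Then some contiguous plan $\pi'$ with the same centers satisfies*

$$q(\pi')=q(\pi)+\delta,\qquad d(\pi,\pi')+|\mathcal E(\pi')-\mathcal E(\pi)|\le A'(1+\|\delta\|_1).$$

**Proof.** Route $\delta$ along a spanning tree of the graph in Lemma 2(c). For each tree edge $\{i,j\}$, we must then move an integer number $z$ of people from $j$ to $i$, where $|z|\le\|\delta\|_1$.

Choose $h$ large in terms of $A$. By Lemmas 2(b) and 5(a), the points of $C_i\cap C_j$ that fail the hypotheses of Lemma 5(b) have total length $O(AR/h+h)$. This is less than a quarter of the segment. By (A4), there are thus $\Omega(R/h)$ clean windows on the segment whose centers are not divisible and are more than $H$ apart.

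Select $N$ of these windows, with $N$ specified below, and do the same for each tree edge. Clear all selected windows in turn. In each one, attach every removed component other than $B$ to an adjacent district, which must be $i$ or $j$.

*Choices in one window.* Add to $G[B]$ an edge $\{s,t\}$, where $s$ represents district $i$ and $t$ represents district $j$. Join each to the parcels of $B$ adjacent to its district. This graph is 2-connected. Deleting $s$ or $t$ leaves it connected by Lemma 4(b). After deleting a parcel, every other parcel can still leave $B$, by (A2).

Take an $s,t$-numbering. Any prefix of $B$ can be given to $i$, and the rest to $j$, while preserving contiguity. These choices are independent across windows.

As the prefix grows, the net gain of district $i$ in this window, relative to $\pi$, increases in steps equal to the populations in $B$. These steps have greatest common divisor one, because the center of the window is not divisible.

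With the empty prefix, district $i$ loses all parcels meeting $W^\circ\cap\{\eta>h/2\}$. They hold at least $\Lambda h^2/4=10\Delta^2\kappa h^2$ people. It gains only parcels inside $W\setminus W^\circ$, which hold at most $\Delta^2(4\kappa h^2+20\Lambda h)$ people. So the net gain starts at or below $-h^2$. By symmetry it ends at or above $h^2$. Its absolute value is always $O(h^2)$.

*Reaching $z$ exactly.* For each $\Pi\subseteq[\Delta]$ with greatest common divisor one, fix integers $b_p$ with $\sum_{p\in\Pi}b_pp=1$. Let $b$ bound all the numbers $|b_p|$. If $N\ge2^{\Delta+1}b\Delta^2$, then $2b\Delta^2$ of the windows have the same set $\Pi$ of step sizes.

Dedicate $2b\Delta$ of these windows to each $p\in\Pi$. In each, allow only two consecutive prefixes that differ by a parcel of population $p$. Take the longer prefix in $b\Delta+eb_p$ of them. As $e$ runs through $0,\dots,\Delta$, the total gain from the dedicated windows takes $\Delta+1$ consecutive values, each $O(h^2)$ in absolute value.

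Advance the other $N'=N-O(1)$ windows one parcel at a time. Their total gain runs from at most $-N'h^2$ to at least $N'h^2$, in steps of at most $\Delta$. Hence $N=O(1+|z|/h^2)$ windows suffice to reach $z$. That many are available once $h$ is large in terms of $A$. Each window contains $O(h^2)$ parcels, whose errors are $O(h)$, so we may take $A'=O(h^3)$. $\square$

## 5. Variable Fixing

We need one counting estimate, valid whenever $(c,\mu)$ is well spread. Suppose that $\pi$ and $\pi'$ differ only on a set $Z$ whose reference points lie in a disc of radius $O(r)$, where $r\ge1$. For every $\sigma\ge1$,

$$d(\pi,\pi')\le O(\sigma r)+\frac{\mathcal E_Z(\pi)+\mathcal E_Z(\pi')}{\sigma}.\tag{6}$$

The last term counts the parcels with error above $\sigma$ in either plan. By (5), any other parcel on which the plans differ has its reference point within $\sigma/\theta$ of some $\ell_{ij}$.

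### 5.1. A Global Bound

**Lemma 7.** *The instance is feasible. For every optimal plan $\pi^*$ and all optimal multipliers $\mu$ at its centers $c$, the pair $(c,\mu)$ is well spread, and $\mathcal E(\pi^*)\le E_0R$ for a constant $E_0$.*

**Proof.** Take any well-spread pair and grow the sets $V(K_j)$. Only $O(R)$ parcels are initially uncovered. By Lemma 2(a), each is $O(1)$ edges from a covered parcel, so it receives error $O(1)$. The plan agrees with $y$ on the sets $V(K_j)$, so its populations differ from $\bar q$ by $O(R)$. Lemma 6 now gives a contiguous plan $\pi^0$ with

$$q(\pi^0)=\bar q,\qquad\mathcal E(\pi^0)=O(R).$$

This plan is feasible. By (2), its moment of inertia is $\varphi(c)+O(R^2)$.

Apply this construction to a minimizer of $\varphi$, which is well spread by Lemma 1. By (A5), the centers $c$ of any optimal plan then satisfy $\varphi(c)\le\varphi^*+O(R^3)$. So they too are well spread, and we can construct $\pi^0$ for them. Inequalities (3) and (6), with $\sigma=2$, give

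$$\mathcal E(\pi^*)\le\mathcal E(\pi^0)+O(R)+\tfrac12\big(\mathcal E(\pi^*)+\mathcal E(\pi^0)\big).$$

Hence $\mathcal E(\pi^*)=O(R)$. $\square$

**Corollary 1.** *For fixed $k$, on large regular instances with exact moment-of-inertia penalties, contiguity raises the optimal value by a factor of at most $1+O(1/n)$.*

**Proof.** Both optima lie between $\varphi^*$ and $\varphi^*+O(R^2)$. Half of each fractional district lies at distance $\Omega(R)$ from its center, so $\varphi^*=\Omega(R^4)$. $\square$

### 5.2. A Local Bound

Fix an optimal plan $\pi^*$. Let $\mathcal E(x,r)$ be its energy on the parcels with reference points within distance $r$ of $x$.

**Lemma 8.** *There are constants $A$ and $r_0$ such that, for every $x\in S$ and $r\ge r_0$,*

$$\mathcal E(x,4r)\le4Ar\quad\Longrightarrow\quad\mathcal E(x,r)\le Ar.$$

**Proof.** We take $A$ large, then $h$ large in terms of $A$, and then $r_0\ge h^3$ large in terms of $h$. By Lemma 7, we may assume that $r\le E_0R/A$.

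*Step 1: Choosing a circle.* Choose $\rho\in[2r,3r]$ so that the circle $\Gamma$ of radius $\rho$ about $x$ has two properties:

1. It is more than $h^{3/2}$ from all stray parcels and all $H$-singular points.
2. Every line $\ell_{ij}$ satisfies $|\rho-\operatorname{dist}(x,\ell_{ij})|\ge r/(2k^2)$.

By Lemmas 2(b) and 5(a), the first requirement excludes radii of total length $O(Ar/\sqrt h+h^{3/2})<r/2$. The second excludes less than $r/2$. So $\rho$ exists.

Each $\ell_{ij}$ either stays $r/(2k^2)$ away from $\Gamma$ or cuts a chord of half-length $\xi_0\ge r/k$. In the latter case, consider a point within $h$ of the line and within $5$ of $\Gamma$. Its coordinate $\xi$ along the line, measured from the midpoint of the chord, satisfies $|\xi^2-\xi_0^2|\le9hr$. In either case we obtain:

(∗) A point within $h$ of $\ell_{ij}$ and within $5$ of $\Gamma$ is within $10kh$ of a point of $\ell_{ij}\cap\Gamma$.

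*Step 2: Clearing the crossings.* Place a window at every point of $\ell_{ij}\cap\Gamma\cap S$ where $g_i\le\Lambda h$. Since $h^{3/2}>H$, these $O(1)$ windows are clean by Lemma 5(b). No parcel meets two of them. Clear them all, and call the resulting connected sets $X_1,\dots,X_k$.

Call $v$ a *rim parcel* if $z_v$ is within $5$ of $\Gamma$. There are two types.

- Suppose that $g_i(z_v),g_j(z_v)\le\tau$ for two indices $i,j$. By (5), $z_v$ is within $h/4$ of $\ell_{ij}$. By (∗), it is within $10kh$ of a crossing $x'$. Since $z_v$ is not singular, $x'\in S$. Also $g_i(x')\le\tau+10kh\le\Lambda h$. So $v$ lies in the middle of an $\{i,j\}$-window and has been removed.
- Suppose that $g_j(z_v)\le\tau$ for only one index $j$. Then the interior of $v$ lies in $K_j$. Since $v$ is not stray, $\pi^*(v)=j$. By (∗) and Lemma 4(a), it has not been switched.

Thus every rim parcel in $X_j$ has its interior in $K_j$.

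*Step 3: Replacing the inside.* Let $O$ be the open disc of radius $\rho+4$ about $x$. Define

$$X'_j:=\{v\in X_j:\|z_v-x\|>\rho\}\ \cup\ V(K_j\cap O).$$

A parcel that meets $O$ and has its reference point outside $\Gamma$ is a rim parcel. So these sets are disjoint, by Step 2. Also $c_j\in X'_j$.

We check that $X'_j$ is connected. The set $V(K_j\cap O)$ is connected or empty, by convexity. Suppose first that some parcel of $X_j$ has its reference point on or inside $\Gamma$. Then every component of the outer part of $X_j$ contains a parcel $v$ with $\|z_v-x\|\le\rho+2$. By Step 2, this parcel belongs to $V(K_j\cap O)$, as required.

Suppose instead that $X_j$ has no such parcel. Then no window involves district $j$. Indeed, by (∗), one short side of each window lies more than distance $5$ inside $\Gamma$, and the parcels at its two corners keep their districts during clearing. If $K_j\cap O$ is empty, then $X'_j=X_j$. Otherwise, $K_j$ contains a point of $O$ outside $\Gamma$, because $K_j$ is convex and contains $\zeta_j$. A parcel containing this point is a rim parcel with $g_j=0$ at its reference point. It cannot be of the first type or lie in a window, since either would require a window involving $j$. It therefore belongs to both $X_j$ and $V(K_j\cap O)$.

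*Step 4: Estimating the new plan.* Grow the sets $X'_j$ to a contiguous plan $\pi'$. It differs from $\pi^*$ only on the set $Z$ of parcels that lie in a window or have reference points on or inside $\Gamma$. These reference points are all within $4r$ of $x$.

The covered parcels inside $\Gamma$ have error zero. The uncovered ones meet no core, so there are $O(r)$ of them. By Lemma 2(a), those farther than a suitable constant from $\Gamma$ are $O(1)$ edges from a covered parcel, and their nearest covered parcels lie inside $\Gamma$. They receive error $O(1)$.

Only $O(h^2)$ parcels of $Z$ remain: those in windows, and those within $O(1)$ of both $\Gamma$ and a line $\ell_{ij}$. Each is $O(h)$ edges from a covered parcel. To see this, use a corner of its window, or a nearby core parcel, which is either covered or in a window. All covered parcels within $O(h)$ of $\Gamma$ have error $O(h)$, by Step 1 and Lemma 5(b). So the remaining parcels have error $O(h)$. Altogether,

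$$\mathcal E_Z(\pi')=O(r+h^3)=O(r).$$

Inequality (6), with $\sigma=\sqrt A$, now gives $d(\pi^*,\pi')=O(\sqrt A\,r)$.

*Step 5: Restoring the populations.* Put $\delta:=q(\pi^*)-q(\pi')$. Since $r\le E_0R/A$, we have

$$\|\delta\|_1=O(\sqrt A\,r)=O(R),\qquad\mathcal E(\pi')=O(R),$$

with constants independent of $A$. Lemma 6 therefore applies with constants independent of $A$. It gives a contiguous plan $\pi''$ with $q(\pi'')=q(\pi^*)$ and

$$d(\pi',\pi'')+|\mathcal E(\pi'')-\mathcal E(\pi')|=O(\sqrt A\,r).$$

By (3), we obtain $\mathcal E(\pi^*)\le\mathcal E(\pi')+O(\sqrt A\,r)$. Canceling the common terms outside $Z$ yields

$$\mathcal E(x,r)\le\mathcal E_Z(\pi^*)\le\mathcal E_Z(\pi')+O(\sqrt A\,r)=O(\sqrt A\,r).$$

This is at most $Ar$ when $A$ is large. $\square$

**Proof of Theorem 1.** Feasibility is part of Lemma 7. Fix a parcel $v$. That lemma also gives $\mathcal E(z_v,4^er_0)\le A4^er_0$ for all large integers $e$. Repeated use of Lemma 8 gives $\mathcal E(z_v,r_0)\le Ar_0$. Since $p_v\ge1$, the error of $v$ is at most $Ar_0$. The distance bound follows from Lemma 2(a). $\square$

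**Remark 1.** By (5), only $O(\sqrt n)$ parcels have $g_j(z_v)\le\omega$ for more than one $j$. At the optimal centers, every other assignment is fixed by a test that needs no incumbent solution.

## 6. An Exact Algorithm

### 6.1. The Algorithm

Instances below a constant size are solved by enumeration. For the others we use Algorithm 1, where $\omega'$ is a constant specified in the proof.

**Algorithm 1** (ContiguousHess). For every $k$-tuple $c$ of distinct parcels, do the following.

1. Solve (1) and compute the functions $g_j$.
2. Allow parcel $v$ to join district $j$ only if $g_j(z_v)\le\omega$, except that $c_j$ is assigned to $j$. Call a parcel *fixed* if it has one allowed district.
3. Contract each component of the parcels fixed to the same district, adding their populations and penalties.
4. If the contracted graph has diameter at most $\omega'$, find its best allowed feasible plan by dynamic programming.

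Return the best plan found.

**Proof of Theorem 2.** Every plan found is feasible. Consider the centers of an optimal plan. By Theorem 1, that plan survives Steps 2 and 3.

The connected set $V(K_j(\omega+1))$ is fixed to district $j$, so it is contracted into one vertex. By Lemma 2(a), every vertex is $O(1)$ edges from one of these $k$ vertices. The contracted graph is connected, so its diameter is at most a constant $\omega'$. Hence Step 4 is executed for these centers.

A planar graph of radius $d$ has treewidth at most $3d+1$ (Robertson and Seymour 1984). Step 4 thus runs on a graph of bounded treewidth, where the standard dynamic program applies (cf. Cohen-Addad et al. 2020). A state records:

- the districts of the vertices in the current bag;
- which of these vertices are connected within their districts in the processed subgraph;
- which districts are already complete;
- the $k$ populations assigned so far.

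A component may leave the bag entirely only if it completes its district. There are $O(n^k)$ states per bag, and we store the least cost of each. Combining tables over $O(n)$ bags takes $O(n^{2k+1})$ operations. There are at most $n^k$ tuples of centers. $\square$

### 6.2. Perturbed Populations

The smallest possible noise in the population counts makes Condition (A4) hold with high probability. Appendix A gives the proof.

**Proposition 1.** *Take a map satisfying (A1), with arbitrary populations in $\{1,\dots,\Delta\}$. Add one person to each parcel independently with probability $1/2$. With probability $1-\exp(-\Omega(n^{1/4}))$, Condition (A4) holds with a constant $\Delta'>\Delta$ that depends only on $\Delta$.*

If the perturbed instance satisfies the other conditions of Definition 1, then Theorems 1 and 2 apply to it with this probability.

## 7. Conclusion

For a fixed number of districts on regular maps, contiguity affects the moment-of-inertia problem only in a band of constant width, and the problem can be solved exactly in polynomial time. Theorem 3 shows that the objective is essential: slightly larger perturbations of it make the same grid maps hard.

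The constants in our proofs are very large, so Algorithm 1 is not a practical replacement for branch-and-cut. We also prove no bound on the running time of branch-and-cut itself. Our results do not cover nonconvex states, unpopulated parcels, unbounded ratios of parcel sizes, or a growing number of districts.

## Appendix A. Proof of Proposition 1

Tile the plane by half-open squares of a large integer side length $\sigma>\Delta$, and put $\Delta':=2\sigma$. Call a square *bad* if it lies in $S$ and the parcels in its interior have perturbed populations with a common prime factor. Every divisible point lies in a bad square.

A square in $S$ has at least $(\sigma-3)^2$ parcels in its interior. A given prime divides a given perturbed population with probability at most $1/2$. So squares are bad independently, each with probability at most $\epsilon:=(\Delta+1)2^{-(\sigma-3)^2}$.

A segment of length $\lambda\ge n^{1/4}$ visits a sequence of $N$ distinct touching squares, where $\lambda/(2\sigma)\le N\le2\lambda/\sigma$. If more than half of the segment is divisible, then at least $\lambda/(3\sigma)\ge N/6$ of these squares are bad. There are $O(n)8^N$ such sequences and at most $2^N$ subsets of each. The failure probability is therefore at most

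$$O(n)\sum_{N\ge n^{1/4}/(2\sigma)}\big(16\,\epsilon^{1/6}\big)^N,$$

which is $\exp(-\Omega(n^{1/4}))$ for large $\sigma$. $\square$

## Appendix B. Proof of Theorem 3

Without contiguity, we enumerate the two centers and solve a knapsack problem with polynomially bounded weights.

For hardness, we reduce from the rectilinear Steiner tree problem. It is NP-hard for integer points with polynomially bounded coordinates (Garey and Johnson 1977). Some optimal tree uses only the horizontal and vertical lines through the given points (Hanan 1966).

Multiply all coordinates by three. Let $Q$ be the resulting point set and $\lambda$ its optimal tree length. Choose a polynomially bounded integer $b>\max\{\lambda,2\}$, and put $D:=5b^2+b$.

*The map.* We compute with unit squares. Halving all lengths gives (A1) and divides all penalties by four. Take an odd, polynomially bounded integer $a\ge100D^2$, and put $N:=3a$. The grid has $a$ rows, centered on row 0, and columns $\xi=-N+1,\dots,N$. Reference points in column $\xi$ have abscissa $\xi-\frac12$. The right half consists of the columns $\xi\ge1$, and the two halves have central parcels at $(\pm N/2,0)$. Translate $Q$ so that a leftmost point lies in column $D$ and row 0, and regard $Q$ as a set of parcels.

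Consider two districts of $n/2=Na$ parcels each. Their unweighted centroids are $-m$ (red) and $m=(m_1,m_2)$ (blue), with the names chosen so that $m_1\ge0$. Let $B$ be the red parcels in the right half, and let $B^-$ be the blue parcels in the left half. Then $|B|=|B^-|$. Let $\psi$ be the sum of the absolute abscissas over $B\cup B^-$.

Let $J$ be the unweighted moment of inertia about the chosen centers $\zeta_1,\zeta_2$. Let $J_0$ be that of the two halves about their central parcels.

**Claim B.1.** *We have $J\ge J_0$. If $J\le J_0+3ND^2$, then $\zeta_1=(-N/2,0)$ and $\zeta_2=(N/2,0)$. With these centers, $J=J_0+2N\psi$.*

**Proof.** We have $m_1=N/2-\psi/(Na)\ge0$, so $m_1^2\le N^2/4-\psi/(2a)$. Each column has $a$ parcels, so $\psi\ge|B|^2/a$. Since $|m_2|\le|B|/N$, it follows that $m_2^2\le\psi/(9a)$. The parallel-axis identity gives

$$J-J_0=n\Big(\frac{N^2}4-\|m\|^2\Big)+Na\big(\|\zeta_1+m\|^2+\|\zeta_2-m\|^2\big),$$

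and the first term is at least $2N\psi/3$.

If $J\le J_0+3ND^2$, then $\psi\le5D^2$, so $m$ is within $1/4$ of $(N/2,0)$. Each center is within $\sqrt{3D^2/a}<1/4$ of its centroid. This determines the centers. Finally, a parcel with abscissa $x$ costs $2N|x|$ more at the farther of these centers. ■

**Claim B.2.** *Among contiguous plans with these centers, equally many parcels, and $Q$ red, the least value of $\psi$ lies in $[\Psi,\Psi+4b^2]$, where*

$$\Psi:=\sum_{\xi=1}^{D-b-1}\xi+5b^2(b+\lambda+1).$$

**Proof.** Since $|B^-|=|B|$, the value $\psi$ is at least the sum of the column indices over $B$. Equality holds if $B^-$ lies in column 0.

The red district meets every column from $1$ to $D-b-1$. Consider its part in the columns $\xi\ge D-b$. Every component of this part that meets $Q$ reaches column $D-b$, so it has at least $b+1$ parcels. If there are two such components, they have at least $2b+2\ge b+\lambda+1$ parcels.

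If there is only one, take a spanning tree of it and project everything left of column $D$ onto that column. This collapses at least $b$ edges and leaves a connected network containing $Q$. Again the component has at least $b+\lambda+1$ parcels. Since $D-b=5b^2$, we obtain $\psi\ge\Psi$.

Conversely, let $B$ consist of an optimal tree on the lines through $Q$, together with row 0 from column 1 to column $D-1$. Let $B^-$ be rows $2,\dots,|B|+1$ of column 0. The red district is connected. The blue district is also connected, because $B$ is a tree on lines at least three apart and touches the boundary of the right half only once. Exactly $b+\lambda+1\le2b$ parcels of $B$ have column index at least $D-b$, and their indices are at most $D+b$. So $\psi\le\Psi+4b^2$. ■

The intervals in Claim B.2 are disjoint for different $\lambda$, so the least $\psi$ determines $\lambda$. Also $\Psi+4b^2\le D^2$, so the constructed plan has $J\le J_0+2ND^2$. It remains to force $Q$ to be red.

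*(a)* Use unit populations and squared distances. Add a surcharge of $3ND^2$ to $w_{uv}$ whenever $u\in Q$ and $v$ lies in the right half. For a sufficiently large polynomial $a$, the surcharge is at most $n^{1/2+\varepsilon}$. An optimal plan costs at most $J_0+2ND^2$. By Claim B.1, it pays no surcharge and uses the two central parcels as centers. Hence $Q$ is red, and the plan minimizes $\psi$.

*(b)* Put $M:=n^3$. Give population $M+1$ to each parcel of $Q$, population $M+|Q|$ to the central parcel of the right half, and population $M$ to all others. Set $L=U=nM/2+|Q|$.

In a feasible plan, each district has $n/2$ parcels. One contains all of $Q$, and the other contains the right central parcel. The objective lies in $[MJ,MJ+M)$, since squared distances are at most $7n$. An optimal plan therefore has $J<J_0+2ND^2+1$. By Claim B.1, the right central parcel is blue, so $Q$ is red. Distinct values of $2N\psi$ differ by more than one, so the plan again minimizes $\psi$. $\square$
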